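# A Constant-Factor Approximation for General Scheduling on a Single Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general scheduling problem, jobs with release dates are scheduled preemptively on one machine, and each job pays an arbitrary nondecreasing function of its completion time. The problem includes weighted flow time and weighted tardiness. Bansal and Pruhs gave a polynomial-time $O(\log\log P)$-approximation, where $P$ is the ratio of the largest to the smallest job size. A constant factor was known in quasi-polynomial time. Can one be achieved in polynomial time?

We show that it can, by a randomized algorithm. We also show that the time-indexed knapsack-cover LP, with monotonicity constraints across time, has constant integrality gap for all cost functions. The proof uses the fact that overloaded time intervals are closed under overlapping unions. After a sampling step, this reduces the rounding to an optimal search tree problem, whose value we bound by a fixed-point argument.

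## 1 Introduction

Consider $n$ jobs to be scheduled preemptively on a single machine. Job $j$ has a release date $r_j$, a size $p_j$, and a nondecreasing cost function $f_j$. The *general scheduling problem* (GSP) asks to minimize $\sum_j f_j(C_j)$, where $C_j$ is the completion time of $j$. Weighted flow time, weighted tardiness, the weighted number of late jobs, and sums of powers of flow times are all special cases.

A natural lower bound comes from looking at one time $t$. If the jobs released in $[s,t)$ have total size more than $t-s$, then the jobs unfinished at $t$ must account for the excess. This leads to an LP with knapsack-cover inequalities [8]. Gupta, Kumar, Panigrahi, and Wang [14] recently used such an LP to analyze online algorithms, one time step at a time. They showed that its integrality gap for total flow time lies between 2 and 11. For weighted flow time their dual fitting loses $O(\log W)$, where $W$ is the ratio of the extreme weights.

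How much of the problem do these inequalities capture? Suppose we are given a fractional solution for each time, and the solutions are consistent in that no job ever becomes less finished. Is there a single schedule of comparable cost? Bansal and Pruhs [5] rounded a relaxation of this kind with a loss of $O(\log\log P)$. To our knowledge, this is the best published polynomial-time guarantee for GSP. Armbruster, Rohwedder, and Wiese [3] obtained a $(2+\varepsilon)$-approximation in quasi-polynomial time.

### 1.1 Our Results and Techniques

We show that a constant loss suffices. The cost functions are nonnegative, integer-valued, and can be evaluated in polynomial time.

**Theorem 1.1 (Main Theorem).** *There is a randomized polynomial-time algorithm for preemptive single-machine GSP with arbitrary release dates that always returns a feasible schedule, and whose expected cost is $O(1)$ times the optimum.*

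Our relaxation (LP) has the covering constraints of [14], together with the requirement that the unfinished fraction $x_{j,t}$ of job $j$ is nonincreasing in $t$. Because the rounding works for all costs, it gives a structural statement.

**Theorem 1.2.** *There is an absolute constant $\gamma$ such that (LP) has integrality gap at most $\gamma$ for all nonnegative nondecreasing cost functions. Moreover, for every feasible solution $x$ there is a distribution over schedules with $\Pr[C_j>t]\le\gamma\,x_{j,t}$ for every variable $x_{j,t}$.*

To our knowledge, the constant gap is new even for weighted flow time. Our constants are large, and we do not optimize them.

**The Algorithm.** We choose a deadline for each job. A standard first step gives tentative deadlines under which every overloaded interval is fractionally covered by jobs much larger than its overload. Postponing any one of these jobs repairs the interval. The loss in [5] arises here, from solving the remaining problem as a generic geometric covering problem.

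We use more of its structure. The union of two overlapping overloaded intervals, suitably defined, is again overloaded. So one can try to repair a maximal interval by postponing one job, cut it at the idle time this creates, and recurse on both sides. The cheapest such recursion is an optimal search tree, which dynamic programming finds.

**The Analysis.** There are two main steps. First, we show that the covering LP for search trees has constant gap. We build trees in phases, and ration each possible cut among the phases that want it. The rations for left cuts and right cuts depend on each other, and a fixed-point theorem makes them consistent.

Second, one postponed job may create many different idle times, and a search tree would pay for each separately. We show that this reuse is confined to a sparse set system, which can be hit by sampling. Afterwards, each way of postponing a job needs only eight candidate cuts.

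### 1.2 Related Work

With equal release dates, GSP has a $(4+\varepsilon)$-approximation [11], and a constant factor is known even on identical machines [4]. For weighted flow time, Batra, Garg, and Kumar [7] gave a constant factor in pseudo-polynomial time, which was made polynomial in [13]. A PTAS followed [1], as did constant factors for $p$-norms [2]. These results use dynamic programs that rely on the form of the objective. Online, no constant competitive ratio is possible for weighted flow time, even with randomization [16].

Our first step follows [5, 9]. Our sampling step adapts the quasi-uniform sampling of Varadarajan [17] and of Chan, Grant, Könemann, and Sharpe [10], and uses the counting method of Clarkson and Shor [12].

**Paper Outline:** Section 2 gives the LP and the reduction to large jobs. Section 3 proves the search tree theorem and can be read independently. Section 4 describes the algorithm, and Section 5 analyzes it.

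### 1.3 Preliminaries and Notation

Release dates and sizes are integers, and $n\ge2$. Let $t_{\max}=\max_j r_j+\sum_jp_j$. We choose deadlines from a finite set $\mathcal T$ of *points*, which contains the release dates and has maximum $t_{\max}$. For points $s<t$, the *interval* $(s,t]$ is the set of points $u$ with $s<u\le t$.

For Theorem 1.2, $\mathcal T$ is arbitrary. For Theorem 1.1, we add to the release dates and $t_{\max}$, for each $j$ and $h\ge0$, the last integer time in $(r_j,t_{\max}]$ at which $f_j<2^h$, if there is one. This set has polynomial size. Rounding completion times up to it at most doubles the cost.

Given deadlines $\tau_j>r_j$, define
$$Z_t(u)=\sum_{j:\ r_j<u,\ \tau_j\le t}p_j-u,\qquad g_t(u,v)=Z_t(v)-Z_t(u).$$
The *excess* of $I=(s,t]$ is $e(I)=g_t(s,t)$. We call $I$ *busy* if $g_t(s,u)>0$ for all $u\in I$.

Earliest Deadline First meets all deadlines if and only if no interval has positive excess. If $(s,t]$ has positive excess, then $(s',t]$ is busy for the last $s'\in[s,t]$ maximizing $g_t(s',t)$. So the deadlines are feasible exactly when no interval is busy. We will often use two immediate facts.

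- **(G1)** For $u\le v$, the value $g_t(u,v)$ is nondecreasing in $t$. It grows by at least $p_j$ from $t$ to $t'$ if $u\le r_j<v$ and $t<\tau_j\le t'$.
- **(G2)** If $(s,t]$ is busy and $s\le u\le t\le t'$, then $g_{t'}(s,u)\ge0$.

An *anchored rectangle* is a set $[a,b]\times(-\infty,h]$. Such rectangles have linear union complexity [5], so the multi-cover rounding of Bansal and Pruhs applies to them.

**Theorem 1.3 ([6]).** *Take finitely many anchored rectangles with costs $c_R\ge0$ and weights $w_R\in[0,1]$, and finitely many points of the plane with integer demands. Suppose each point is covered by total weight at least its demand. Then one can find, in randomized polynomial time, a set of rectangles of expected cost $O(\sum_R c_Rw_R)$ that covers each point at least as many times as its demand.*

## 2 A Covering Relaxation for General Scheduling

For each job $j$ and point $t\ge r_j$, the variable $x_{j,t}$ indicates that $j$ is unfinished at $t$. Let $t^-$ be the point preceding $t$, and let $p(S)=\sum_{j\in S}p_j$. The relaxation is
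$$\min\ \mathrm{val}(x)=\sum_j\sum_{t>r_j}f_j(t)\,(x_{j,t^-}-x_{j,t})\tag{LP}$$
subject to $x_{j,r_j}=1$, $x_{j,t_{\max}}=0$, $x_{j,t}\le x_{j,t^-}$, and
$$\sum_{j\in S}\min(p_j,E)\,x_{j,t}\ge E\tag{2.1}$$
for all $s<t$ and $S\subseteq\{j:s\le r_j<t\}$ with $E:=p(S)-(t-s)>0$.

We will round $x$ to feasible deadlines of expected cost $O(\mathrm{val}(x))$. Throughout, $K=32$ and $k=n$.

An *item* $i$ is a job $j$ together with a proposed deadline $d_i$, and it costs $f_j(d_i)$. It inherits $r_i,p_i,\tau_i$ from its job. We allow identical copies of items. Item $i$ is *incident* to $(s,t]$ if $s\le r_i$ and $\tau_i\le t<d_i$.

**Lemma 2.1 (Reduction to Large Jobs).** *From $x$ one can compute deadlines $\tau$ of expected cost $O(\mathrm{val}(x))$, and polynomially many items of total cost $O(k\cdot\mathrm{val}(x))$, such that every interval $I$ that is busy under $\tau$ has at least $3k$ incident items of size at least $K\,e(I)$.*

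*Proof.* Let $\beta=1/256$. Let $Q_j(u)$ be the first point $t$ with $x_{j,t}<u$, and put $d_{j,h}=Q_j(\beta2^{-h})$. Job $j$ contributes $\int_0^1f_j(Q_j(u))\,du$ to the objective, so
$$\sum_j\sum_{h\ge0}\beta2^{-h-1}f_j(d_{j,h})\le\mathrm{val}(x).\tag{2.2}$$
For $h\ge1$, call $[d_{j,h-1},d_{j,h})$ a *segment* of $j$ if it is nonempty. Give it cost $f_j(d_{j,h})$ and weight $w=2^{1-h}$. This weight exceeds $x_{j,t}/\beta$ for every $t$ in the segment.

A segment of $j$ *covers* $(s,t]$ if it contains $t$ and $s\le r_j$. Segments are thus anchored rectangles in the $(t,s)$-plane. For each size class $[2^\ell,2^{\ell+1})$, let $m_\ell(I)$ be the weight of the segments of that class covering $I$. Apply Theorem 1.3 to each class, with demands $\lfloor m_\ell(I)\rfloor$.

Let $\tau_j$ be the maximum of $d_{j,0}$ and the right ends of the chosen segments of $j$. For every segment, create $\lfloor4kw\rfloor$ items whose deadline is its right end. Both cost bounds follow from (2.2).

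Now let $I=(s,t]$ be busy. Put $S=\{j:s\le r_j,\ d_{j,0}\le t\}$, so that $E=p(S)-(t-s)\ge e(I)>0$. The segments covering $I$ belong to distinct jobs of $S$. By (2.1), they satisfy $\sum\min(p_j,E)\,w\ge256E$. Call such a segment large if $p_j\ge KE$.

Suppose the large segments have total weight less than 1. Then the others satisfy $\sum p_jw>255E$. So the chosen segments postpone beyond $t$ jobs of $S$ of total size at least
$$\sum_{\ell:\,2^\ell<KE}2^\ell(m_\ell(I)-1)\ge 255E/2-2KE>E,$$
contradicting $e(I)>0$.

Hence the at most $n$ large segments have total weight at least 1, and they yield at least $4k-n=3k$ items. Their jobs have $\tau_j\le t$, again because $e(I)>0$. So these items are incident to $I$. ∎

This is the only place where we use (2.1), and we used one set $S$ per interval. As usual [8], we can run the ellipsoid method and check only these constraints for each candidate $x$. In polynomial time this gives an $x$ to which Lemma 2.1 applies, and whose value is at most the cost of the best feasible deadlines in $\mathcal T$.

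## 3 A Rounding Theorem for Search Trees

Consider a finite ordered set of points. A *probe* $\phi$ has a location $\rho_\phi$, a range $W_\phi$ (an interval containing $\rho_\phi$), a cost $c_\phi\ge0$, and a weight $w_\phi\ge0$. It *splits* an interval $J$ if $\rho_\phi\in J\subseteq W_\phi$. Let $N(J)$ be the set of probes that split $J$.

A *search tree* for a nonempty interval $R$ consists of a probe $\phi\in N(R)$, together with search trees for the nonempty pieces of $R\setminus\{\rho_\phi\}$. We say that $\phi$ *cuts* $R$. The cost of the tree is the total cost of its probes. A cheapest tree can be found in polynomial time by dynamic programming over intervals. Every interval $J\subseteq R$ is split by some probe of the tree, namely the highest one located in $J$.

**Theorem 3.1.** *If $w(N(J))\ge1$ for every nonempty interval $J$, then the whole set has a search tree of cost $O(\sum_\phi c_\phi w_\phi)$.*

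### 3.1 Building a Tree from a Menu

A *menu* gives two sets of probes $A_v,B_v$ for each point $v$, such that for every interval $J$,
$$w(N(J)\setminus A_v)\le\tfrac1{16}\ \text{ if }v\ge\max J,\qquad w(N(J)\setminus B_v)\le\tfrac1{16}\ \text{ if }v\le\min J.$$
There are finitely many menus, and the one that allows every probe is among them. Each menu determines a search tree, built in phases with ties broken in a fixed way.

A phase works on an interval $R$, initially the whole set. A probe of $N(R)$ is *old* if it splits the interval of the parent phase, and *fresh* otherwise. We maintain the invariant that the old probes have weight at most $1/4$. Choose a *center* $z\in R$ such that old weight at most $1/8$ is located strictly on each side of it.

**Fresh cuts.** Cut $R$ with a set of fresh probes, so that the fresh probes located in each remaining piece have weight at most $1/8$. This can be done at cost at most $8\sum_{\phi\text{ fresh}}c_\phi w_\phi$. To see this, lay out the fresh probes in order of location as segments of length $w_\phi$, and take those hit by a randomly shifted grid of spacing $1/8$.

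**Cuts toward the center.** While $z$ has not been removed, we cut the piece $J$ containing $z$. The probes in $N(J)\cap N(R)$ have weight at most $3/8$. Every other probe of $N(J)$ is located in $R$, and its range contains $z$ but not all of $R$. Such probes fall into four classes:

- $L$: those with $\rho_\phi\le z$ and $\max W_\phi<\max R$.
- $L'$: those with $\rho_\phi>z$ and $\min W_\phi>\min R$.
- $H$: those with $\rho_\phi\le z$ and $\max W_\phi\ge\max R$, and hence $\min W_\phi>\min R$.
- $H'$: those with $\rho_\phi>z$ and $\min W_\phi\le\min R$, and hence $\max W_\phi<\max R$.

A probe $\phi\in L$ splits an interval $[u,v]\ni z$ exactly when $u\in[\min W_\phi,\rho_\phi]$ and $v\le\max W_\phi$. So by Theorem 1.3, some subset of $L$ of cost $O(\sum_{\phi\in L}c_\phi w_\phi)$ splits every $J\ni z$ with $w(N(J)\cap L)\ge1/8$. Fix such a subset, and one for $L'$. If one of their probes splits the current $J$, use it.

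Otherwise $N(J)$ has weight more than $3/16$ in $H$ or in $H'$. By the menu condition, $N(J)\cap H\cap A_{\max R}$ or $N(J)\cap H'\cap B_{\min R}$ is nonempty. Use the rightmost probe of the first set if there is one (an *$H$-purchase*), and the leftmost probe of the second set otherwise (an *$H'$-purchase*).

Once $z$ is removed, every remaining piece starts a child phase. Its old weight is at most $1/8+1/8$, so the invariant holds.

### 3.2 Bounding the Cost

**Claim 3.2.** *For every menu, the cuts other than $H$- and $H'$-purchases cost $O(\sum_\phi c_\phi w_\phi)$.*

*Proof.* The phases containing $\rho_\phi$ are nested. Once $\phi$ is fresh, it is old in all later ones. Once $\phi$ is in $L$, all later ones lie to the left of $z\le\max W_\phi$, so it is never in $L$ again. The same holds for $L'$. ∎

**Claim 3.3.** *Fix a menu, an interval $J^*$, and a point $v\ge\max J^*$. The phases with $\max R\ge v$ make at most two $H$-purchases from $N(J^*)$ in total.*

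*Proof.* If such a phase purchases $\phi\in N(J^*)$, then $\min R<\min W_\phi\le\min J^*$, so $R\supseteq J^*$. The phases containing $J^*$ are nested, and none follows a cut inside $J^*$. So all these purchases occur in one phase.

Suppose $\phi_1,\phi_2,\phi_3$ are among them, in this order. Their locations increase. When $\phi_2$ was purchased, the current piece started after $\rho_{\phi_1}\ge\min J^*\ge\min W_{\phi_3}$. So $\phi_3$ also split that piece, and it would have been preferred to $\phi_2$. ∎

*Proof of Theorem 3.1.* Let $\mu$ be a distribution over menus. Let $\ell_\phi(v)$ be the probability that $\phi$ is an $H$-purchase of a phase with $\max R\ge v$, and define
$$A_v(\mu)=\{\phi:\ell_\phi(v)\le32w_\phi\}.$$
Define $B_v(\mu)$ symmetrically. By Claim 3.3, for $v\ge\max J$,
$$w(N(J)\setminus A_v(\mu))\le\frac1{32}\sum_{\phi\in N(J)}\ell_\phi(v)\le\frac1{16}.$$
So these sets themselves form a menu.

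Say that a menu *respects* $\mu$ if, in each of its phases, all $H$-purchases lie in $A_{\max R}(\mu)$ and all $H'$-purchases lie in $B_{\min R}(\mu)$. Let $\Gamma(\mu)$ be the set of distributions supported on menus that respect $\mu$. This set is convex, and it is nonempty by the previous paragraph. The graph of $\Gamma$ is closed, because a fixed menu respects $\mu$ exactly when $\mu$ satisfies finitely many non-strict linear inequalities.

Kakutani's theorem [15] says that a correspondence from a simplex to itself with nonempty convex values and a closed graph has a fixed point. So there is $\mu\in\Gamma(\mu)$.

For a probe $\phi$, let $v$ be the smallest value of $\max R$ over all phases, of menus in the support of $\mu$, in which $\phi$ is an $H$-purchase. If there is such a phase, then $\phi$ is an $H$-purchase with probability $\ell_\phi(v)\le32w_\phi$. The same bound holds for $H'$-purchases. With Claim 3.2, the tree of a menu drawn from $\mu$ has expected cost $O(\sum_\phi c_\phi w_\phi)$. ∎

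## 4 The Rounding Algorithm

Fix the deadlines $\tau$ and the items from Lemma 2.1. Unless stated otherwise, "busy" refers to $\tau$.

### 4.1 Busy Intervals and Their Top Items

Let $\nu(I,q)$ be the number of items of size greater than $q$ that are incident to $I$.

**Lemma 4.1 (Union Lemma).** *Let $I=(s,t]$ and $I'=(s',t']$ be busy, with $s\le s'\le t\le t'$. Then $U=(s,t']$ is busy. If moreover $\nu(I,q)+\nu(I',q)<3k$, then*
$$g_{t'}(s,s')\le q/K\qquad\text{and}\qquad\nu(U,q)\le\nu(I,q)+\nu(I',q).$$

*Proof.* For $u\in I$, (G1) gives $g_{t'}(s,u)>0$. For $u\in I'$, (G2) gives $g_{t'}(s,u)\ge g_{t'}(s',u)>0$. So $U$ is busy.

An item incident to $U$ but to neither $I$ nor $I'$ has $s\le r_i<s'$ and $t<\tau_i\le t'$. By (G1) and (G2), its size is at most $g_{t'}(s,s')<e(U)$. Hence each of the $3k$ items that Lemma 2.1 gives for $U$ is incident to $I$ or $I'$. They cannot all have size greater than $q$, so $e(U)\le q/K$. Both inequalities follow. ∎

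Fix a total order $\prec$ on the items that refines the order by size. "Larger" and "smaller" refer to this order. For busy $I$, let $\mathrm{Top}(I)$ consist of the $k$ largest incident items, and let $\kappa(I)$ be the smallest of them. All of them have size at least $K\,e(I)$. Also, $\nu(I,q)<k$ whenever $q\ge p_{\kappa(I)}$.

For $I=(s,t]$ and $i\in\mathrm{Top}(I)$, let $\rho(i,I)$ be the first point $u>r_i$ with $g_t(s,u)\le p_i/4$. It lies in $I$, since $e(I)\le p_i/K$. The *location* $\pi_i$ of item $i$ is the minimum of $\rho(i,I)$ over all $I$ with $i\in\mathrm{Top}(I)$. Items in no top set play no further role, except in the counts $\nu$.

The next lemma replaces the two parameters $r_i,\tau_i$ by the single point $\pi_i$.

**Lemma 4.2 (Location Lemma).** *For every busy $I=(s,t]$,*
$$\mathrm{Top}(I)=\{i:\ \pi_i\in I,\ d_i>t,\ i\succeq\kappa(I)\}.$$

*Proof.* If $i\in\mathrm{Top}(I)$, then $s\le r_i<\pi_i\le\rho(i,I)\le t$. Conversely, let $i$ be in the right-hand set. It suffices to show that $i$ is incident to $I$. Let $I_0=(s_0,t_0]$ attain $\pi_i$.

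Suppose $s>r_i$. Since $s<\pi_i$, we have $g_{t_0}(s_0,s)>p_i/4\ge g_{t_0}(s_0,\pi_i)$. If $t\le t_0$, this gives $g_t(s,\pi_i)<0$, although $I$ is busy. If $t>t_0$, it contradicts the bound $g_t(s_0,s)\le p_i/K$ from the Union Lemma.

So $s\le r_i$. Suppose $t<\tau_i$, and hence $t<t_0$. Then $g_{t_0}(s,\pi_i)\le p_i/4+p_i/K$, by (G2) if $s\ge s_0$ and by the Union Lemma if $s<s_0$. By (G1), $g_t(s,\pi_i)\le g_{t_0}(s,\pi_i)-p_i<0$, again a contradiction. ∎

For busy $I=(s,t]$, let $\theta(I)$ be the largest right endpoint of a busy interval $J$ that has left endpoint in $[s,t)$ and satisfies $\kappa(J)\preceq\kappa(I)$. Note that $\theta(I)\ge t$. The *sealed sets* of $I$ are:

- **(S1)** the set $\{i\in\mathrm{Top}(I):d_i>\theta(I)\}$;
- **(S2)** the sets $\{i\in\mathrm{Top}(I):\pi_i\in(u,v]\}$, where $(u,v]\subseteq I$ and $g_t(s,z)>p_{\kappa(I)}/K$ for all points $u<z<v$.

**Lemma 4.3 (Sampling Lemma).** *In randomized polynomial time one can find a set of items that meets every sealed set with at least $k/8$ items, and that contains each item with probability $O(1/k)$.*

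We prove this in Section 5.1.

### 4.2 The Algorithm

**Step 1: Sample.** Apply Lemma 4.3, and call the resulting items *sampled*. A busy interval *survives* if its top set contains no sampled item. All sealed sets of a surviving interval have fewer than $k/8$ items. A surviving interval $I$ is a *main interval* of item $i$ if $i\in\mathrm{Top}(I)$ and $d_i\le\theta(I)$.

**Step 2: Create probes for the items.** Consider an item $i$ that has main intervals. Let $a$ and $a^+$ be their smallest and largest left endpoints. Let $b^-$ and $b$ be their smallest and largest right endpoints. Define
$$\Lambda_i=\{i'\succ i:\ \pi_{i'}\in(a^+,r_i],\ d_{i'}>b^-\}.$$
By the Location Lemma, $\Lambda_i$ is a proper subset of the top set of a main interval ending at $b^-$. So $|\Lambda_i|<k$.

Sort the main intervals of $i$ by right endpoint, and divide them into groups. A group begins with the first unassigned interval $I_0=(s_0,t_0]$, its *leader*. It takes every later interval $(s,t]$ for which fewer than $k/8$ items of $\Lambda_i$ have their deadline in $(t_0,t]$. Each group but the last accounts for at least $k/8$ different items of $\Lambda_i$, so there are at most 8 groups.

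For each group, create a probe with location $\rho=\rho(i,I_0)$ and range $(a,b']$, where $b'$ is the last right endpoint in the group. The probe has weight $2/k$ and the cost of item $i$.

Also, for each sampled item $i$ and each busy $I_0=(s_0,t_0]$ with $i\in\mathrm{Top}(I_0)$, create a probe with location $\rho(i,I_0)$, range $I_0$, weight 1, and cost 0. For this probe, $I_0$ is the leader, $a=s_0$, and $b=b'=t_0$.

**Step 3: Create dummy probes.** A probe may split a busy interval that its job is too small to repair. In that case we will need another probe further to the right. The following definition forces the tree to contain one.

Consider points $y\le\sigma<t$ with $(y,t]$ busy, and let $G=\min_{\sigma\le z\le t}g_t(y,z)$. An item $i$ is *lost* for $(y,\sigma,t)$ if
$$\pi_i\in(y,\sigma],\qquad d_i>t,\qquad p_i\ge KG.$$
The triple is *admissible* if fewer than $3k/8$ items are lost and none of them is sampled. We then call $(\sigma,t]$ a *basic interval*. Every busy interval is basic, by taking $\sigma=y$.

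For each interval $J$ that is not a union of basic intervals, create a *dummy* probe with range $J$, weight 1, and cost 0. Locate it at a point of $J$ that lies in no basic subinterval of $J$. A dummy probe splits no basic interval.

**Step 4: Find a search tree.** Compute a cheapest search tree for $(\min\mathcal T,t_{\max}]$. *Buy* the sampled items and the items of the non-dummy probes in the tree. Let $D_j$ be the maximum of $\tau_j$ and the deadlines of the bought items of job $j$. Run Earliest Deadline First with the deadlines $D$.

## 5 The Analysis

### 5.1 Hitting the Sealed Sets

Call two items *neighbors* if they lie in a common sealed set. Their *span* is the set of points between their locations, inclusive. We first show that the neighbor graph is sparse.

**Claim 5.1.** *Let $i,j$ be items in a sealed set of $I$. Let $I'=(s',t']$ be busy, with $\kappa(I')\prec\kappa(I)$ and $t'\ge\min(d_i,d_j)$. If $I'$ meets the span of $i$ and $j$, then it contains the span.*

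*Proof.* Let $I=(s,t]$. Since $t'>t$, the claim can fail only if $\min(\pi_i,\pi_j)\le s'<\max(\pi_i,\pi_j)$. For (S1), this contradicts $t'>\theta(I)$. For (S2), it gives $g_t(s,s')>p_{\kappa(I)}/K$, which contradicts the Union Lemma. ∎

For a set $X$ of items, an *$X$-edge* is a pair that lies in a sealed set of some busy $I$ and equals $\mathrm{Top}(I)\cap X$. Fix one such $I$ for each $X$-edge, and call it the *witness*. The *time* of the edge is the right endpoint of $I$, and its *threshold* is $\kappa(I)$.

**Claim 5.2.** *There are at most $8|X|$ $X$-edges.*

*Proof.* Write edges as $(i,j)$ with $i\prec j$. We bound the number with $\pi_i\le\pi_j$ by $4|X|$; the same argument applies to the others. We use the Location Lemma throughout.

For each item, in each of the two roles, order its edges by the distance to the other item's location, and discard the last one. This discards at most $2|X|$ edges.

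Let $(i,j)$ be a remaining edge. Let $(i,j')$ be the next edge of $i$, and let $T$ be its time. The witness of $(i,j')$ contains $\pi_j$, but its top set omits $j$. Hence $d_j\le T<d_i$.

Let $(h,j)$ be the next edge of $j$. Its witness contains $\pi_i$, and its time is less than $d_j<d_i$. Since its top set omits $i$, its threshold is larger than $i$.

Say that an $X$-edge *qualifies* for $(i,j)$ if its threshold is larger than $i$ and one of its items has deadline at most $T$. Thus $(h,j)$ qualifies. Let $W$ be the union of the qualifying spans that are connected to $\pi_i$ through a chain of intersecting qualifying spans. By Claim 5.1, the witness of $(i,j')$ contains $W$.

Among the items of $X$ that are larger than $i$, are located in $W$, and have deadline at most $T$, let $g$ have the latest deadline. Item $j$ is a candidate, so $d_j\le d_g\le T<d_{j'}$. Charge $(i,j)$ to $g$. The partners of $i$ have increasing deadlines in our order, so different edges with the same $i$ charge different items.

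Suppose that edges with smaller items $i_1\succ i_2\succ i_3$ all charge $g$. Denote the corresponding quantities by $T_1,T_2,T_3$ and $W_1,W_2,W_3$. Each edge making up $W_1$ has an item with deadline at most $T_1$, and hence at most $d_g\le T_3$. So it also qualifies for the edge of $i_3$. Since $\pi_g\in W_1\cap W_3$, we get $\pi_{i_1}\in W_1\subseteq W_3$.

Now $d_{i_1}>T_1\ge d_g$, so the choice of $g$ for $i_3$ forces $d_{i_1}>T_3$. Hence $i_1$ is in the top set of the witness of the next edge of $i_3$. The same holds for $i_2$. That top set then contains three items of $X$, a contradiction. So each item is charged at most twice. ∎

*Proof of Lemma 4.3.* Let $Y$ be any set of items, and let $X$ contain each of them independently with probability $1/k$. A pair of neighbors in $Y$ is an $X$-edge with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(\mathrm ek^2)$. By Claim 5.2, $Y$ contains fewer than $22k|Y|$ such pairs. By repeatedly removing an item of minimum degree, we can order all items so that each has at most $44k$ later neighbors.

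By the Location Lemma, each sealed set is defined by two bounds on location, one on deadline, and one on the order $\prec$. So the sealed sets have at most $(m+1)^4$ distinct intersections with any $m$ items.

We now halve the set of *live* items repeatedly, starting with all items. Let
$$m_0=k/8,\quad M_0=44k,\quad\varepsilon_r=m_r^{-1/3},\quad m_{r+1}=\frac{(1-\varepsilon_r)m_r}2,\quad M_{r+1}=\frac{(1+\varepsilon_r)M_r}2.$$
Call a sealed set *open* if it has at least $k/8$ items and none has been sampled yet. Before round $r$, every open set will have at least $m_r$ live items, and every live item will have at most $M_r$ later live neighbors.

In round $r$, mark each live item independently with probability $1/2$. Sample a live item $i$ if either of the following holds:

1. More than $M_{r+1}$ of its later live neighbors are marked.
2. It is the first live item of an open set that has fewer than $m_{r+1}$ marked items.

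The marked items that were not sampled stay live. This preserves both invariants. Once $m_r$ falls below a large constant $m^*$, sample all live items and stop. No open set remains.

The sets in condition 2 have all their live items among $i$ and its later live neighbors. So Chernoff bounds show that a live item is sampled in round $r$ with probability at most
$$\bigl(1+(M_r+2)^4\bigr)\exp(-m_r^{1/3}/6).$$
Since $m_r$ at least halves in each round, $\sum_r\varepsilon_r\le1/10$ for large $m^*$. Hence $M_r=O(m_r)$, and an item is live before round $r$ with probability at most $2^{-r}=O(m_r/k)$. The total probability that it is sampled is
$$O(1/k)\cdot\Bigl(m^*+\sum_rm_r^5\exp(-m_r^{1/3}/6)\Bigr)=O(1/k).\qquad∎$$

### 5.2 The Probes Form a Fractional Cover

**Lemma 5.3.** *Every interval $J$ satisfies $w(N(J))\ge1$.*

*Proof.* Because of the dummy probes, we may assume that $J=(u,t]$ is a union of basic intervals. Then there is an admissible triple $(y,\sigma,t)$ with $\sigma\ge u$. Choose one with the smallest $y$.

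We claim that $y\le u$. Otherwise $y\in J$, so some admissible $(y',\sigma',t')$ has $u\le\sigma'<y\le t'\le t$. The interval $(y',t]$ is busy by the Union Lemma. For $z\in[\sigma',t']$ we have $g_t(y',z)\ge g_{t'}(y',z)$. For $z\in(t',t]$ we have $g_t(y',z)\ge g_t(y',y)\ge g_{t'}(y',y)$. So replacing $t'$ by $t$ does not decrease $G$, and it creates no new lost items. Thus $(y',\sigma',t)$ is admissible, contradicting the choice of $y$.

Let $I=(y,t]$. Items of $\mathrm{Top}(I)$ have size at least $K\,e(I)\ge KG$. So each of them is either lost or located after $\sigma$.

If one of them is sampled, it is not lost. Its probe with leader $I$ splits $J$ and has weight 1.

Otherwise $I$ survives. Remove from $\mathrm{Top}(I)$ the lost items and the set (S1). At least $k/2$ items remain, and $I$ is a main interval of each. For such an item $i$, the probe of the group containing $I$ has its location in $[\pi_i,t]$, and its range contains $I$. So it splits $J$. These probes have total weight at least 1. ∎

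### 5.3 Feasibility of the Deadlines

Fix a non-dummy probe. Let its item be $i$, of size $p$, and let $I_0=(s_0,t_0]$, $\rho$, $a$, $b$, $b'$ be as in Step 2. Then
$$a\le s_0\le r_i<\rho\le t_0\le b'\le b<d_i\qquad\text{and}\qquad\tau_i\le t_0.$$

**Claim 5.4.** *The interval $(a,b]$ is busy, and $\nu((a,b],p)<2k$. If $s$ is $s_0$ or the left endpoint of a main interval of $i$, then $g_T(u,s)\le p/K$ for all $u\in[a,s]$ and $T\le b$.*

*Proof.* This is immediate if $i$ is sampled. Otherwise, all main intervals of $i$ contain $\pi_i$. The first statement follows from the Union Lemma, applied to one that starts at $a$ and one that ends at $b$.

Let $I=(s,t]$ be a main interval. Since $\theta(I)\ge d_i>b$, there is a busy $J=(s',v]$ with $s\le s'<t$, $v>b$, and $\nu(J,p)<k$. The Union Lemma for $(a,b]$ and $J$ gives $g_v(a,s')\le p/K$. By (G2), $g_v(a,u)\ge0$ and $g_v(s,s')\ge0$. Hence $g_T(u,s)\le g_v(u,s)\le p/K$. ∎

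Say that the probe is *blocked* at a point $t\in[\rho,b']$ if $t>t_0$ and $g_t(s_0,z)>p/4$ for all $z\in[\rho,t]$. By the definition of $\rho$, this inequality then holds for all $z\in(r_i,t]$.

**Claim 5.5.** *If the probe is blocked at $t$, then there is $y\in[s_0,r_i]$ such that $g_t(s_0,y)\le p/8$ and $(y,\rho,t)$ is admissible.*

*Proof.* Since $t_0<b'$, the probe comes from a group of main intervals. Let $y$ be the last point of $[s_0,t]$ with $g_t(s_0,y)\le p/8$. Then $y\le r_i$, and $y\ge a^+$ by Claim 5.4. The interval $(y,t]$ is busy, and $G>p/8$.

Every lost item is therefore larger than $i$, is located in $I_0$, and has deadline after $t_0$. So it lies in $\mathrm{Top}(I_0)$, and it is not sampled because $I_0$ survives. There are three kinds of lost items, and fewer than $k/8$ of each.

1. *Those located in $(r_i,\rho]$.* By the definition of $\rho$, they lie in a set (S2) of $I_0$.
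2. *Those located in $(y,r_i]$ with deadline at most $b'$.* They belong to $\Lambda_i$ and have deadline in $(t_0,b']$. The grouping rule bounds their number.
3. *Those located in $(y,r_i]$ with deadline after $b'$.* They lie in the top set of the group's last interval $(s_1,b']$. For $y<z<r_i$, (G2) and Claim 5.4 give
$$g_{b'}(s_1,z)\ge g_{b'}(s_0,z)-p/K>p/8-p/K>p/K.$$
So they lie in a set (S2) of that surviving interval. ∎

**Lemma 5.6.** *The deadlines $D$ are feasible.*

*Proof.* Suppose $(s,t]$ is busy under $D$. Then it is also busy under $\tau$. We follow a chain of probes and show that their jobs remove too much work for this to be possible. The functions $Z$ and $g$ still refer to $\tau$.

Start with $y_0=\sigma_0=s$. At step $h\ge1$ we have an admissible triple $(y_{h-1},\sigma_{h-1},t)$. The basic interval $(\sigma_{h-1},t]$ is split by a probe of the tree, and any such probe is non-dummy. Choose one with the rightmost location $\rho_h$.

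Write $(s_h,t_h]$ for its leader, $a_h,b_h$ for its values of $a,b$, and $r_h,p_h,\tau_h$ for the data of its job. Put $p_0=0$. If the probe is blocked at $t$, let $y_h$ be given by Claim 5.5, set $\sigma_h=\rho_h$, and continue. The locations increase, so the process ends at some step $m$ with a probe that is not blocked.

*Each job occurs at most twice.* Suppose steps $h<h'<h''$ have the same job. Then $a_{h''}\le r_h<\rho_h\le\sigma_{h'-1}$. So the probe of step $h''$ splits $(\sigma_{h'-1},t]$, and it would have been preferred at step $h'$.

*Consecutive steps fit together.* For $T=\max(t,t_h)$, we claim that
$$Z_T(s_h)-Z_T(y_{h-1})\le(p_{h-1}+2p_h)/K.\tag{5.1}$$
If $y_{h-1}\ge s_h$, this follows from (G2), since $y_{h-1}<\rho_h\le t_h$. If $a_h\le y_{h-1}<s_h$, it follows from Claim 5.4.

Otherwise $h\ge2$, and $s_{h-1}\le y_{h-1}<a_h\le\rho_{h-1}\le t_{h-1}<b_h$. Apply the Union Lemma to $(s_{h-1},t_{h-1}]$ and $(a_h,b_h]$, with $q=\max(p_{h-1},p_h)$. With (G1) and (G2), it gives
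$$g_T(y_{h-1},a_h)\le g_{b_h}(s_{h-1},a_h)\le q/K.$$
Adding $g_T(a_h,s_h)\le p_h/K$ proves (5.1).

*The blocked steps.* Define $\Phi_h=Z_t(y_h)-Z_t(s)+p_h/K$, so that $\Phi_0=0$. For $1\le h<m$ we have $T=t$, and (5.1) with Claim 5.5 gives
$$\Phi_h\le\Phi_{h-1}+3p_h/K+p_h/8\le\Phi_{h-1}+p_h/2.$$
If $r_h<s$, then being blocked gives $Z_t(s)>Z_t(s_h)+p_h/4\ge Z_t(y_h)+p_h/8$, and so $\Phi_h<0$. Therefore
$$\Phi_{m-1}\le\frac12\sum_{1\le h<m:\ r_h\ge s}p_h.\tag{5.2}$$

*The last step.* Let $T=\max(t,t_m)$. Since the last probe is not blocked, some $z\in[\rho_m,t]$ has $g_T(s_m,z)\le p_m/4$. (Take $z=\rho_m$ if $t\le t_m$.)

Every point $u$ with $r_m<u<\rho_m$ has $g_T(s_m,u)>p_m/4$. So $g_t(u,z)\le g_T(u,z)<0$, and $(u,t]$ is not busy. It follows that $s\le r_m$ and $y_{m-1}\le r_m$.

Let $\chi=1$ if $\tau_m\le t$, and $\chi=0$ otherwise. By (G1) and (5.1),
$$g_t(y_{m-1},z)-\chi p_m\le g_T(y_{m-1},z)-p_m\le p_{m-1}/K+p_m/2-p_m.$$
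Combining this with (5.2) gives
$$g_t(s,z)-\chi p_m\le\frac12\sum_{1\le h\le m:\ r_h\ge s}p_h-p_m.\tag{5.3}$$

Every job in this sum is released in $[s,z)$ and has $D_j>t$. The jobs of steps $h<m$ have $\tau_h\le t_h<t$. So passing from $\tau$ to $D$ decreases $g_t(s,z)$ by at least $\chi p_m$ plus the sizes of all the other distinct jobs in the sum. Each job occurs at most twice, so (5.3) shows that the resulting value is at most 0. This contradicts the assumption that $(s,t]$ is busy under $D$. ∎

### 5.4 Putting It Together

*Proof of Theorems 1.1 and 1.2.* The deadlines $\tau$ have expected cost $O(\mathrm{val}(x))$, and the items have total cost $O(k\cdot\mathrm{val}(x))$. By Lemma 4.3, the sampled items have expected cost $O(\mathrm{val}(x))$.

Each item has at most 8 probes of nonzero cost, each of weight $2/k$. Hence $\sum_\phi c_\phi w_\phi=O(\mathrm{val}(x))$. By Lemma 5.3 and Theorem 3.1, the tree in Step 4 exists and costs $O(\mathrm{val}(x))$. The deadlines $D$ cost at most the sum of these three contributions, and they are feasible by Lemma 5.6.

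There are polynomially many intervals, sealed sets, triples, and probes. The fixed point is used only to bound the cost of the optimal tree, and is never computed. So the algorithm runs in polynomial time. This proves Theorem 1.1 and the bound on the integrality gap, which does not need the costs to be integers.

Finally, fix a feasible $x$. For any $\lambda_{j,t}\ge0$, the costs $f_j(C)=\sum_{r_j\le t<C}\lambda_{j,t}$ give $\mathrm{val}(x)=\lambda\cdot x$. So the indicator vector $x'$ of some feasible choice of deadlines satisfies $\lambda\cdot x'\le\gamma\,\lambda\cdot x$. By the separating hyperplane theorem, $\gamma x$ dominates a convex combination of such vectors. This is the required distribution. ∎

## 6 Summary and Closing Remarks

We gave a randomized polynomial-time constant-factor approximation for preemptive single-machine scheduling with release dates and arbitrary nondecreasing costs. The proof shows that knapsack-cover inequalities at individual times, linked only by monotonicity, determine the optimal cost up to a constant factor.

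Several questions remain. Our constant is far from the $2+\varepsilon$ achieved in quasi-polynomial time in [3], and it would be interesting to find the true gap of (LP). Our rounding needs monotonicity, so it gives no bound for the fully decoupled LP of [14] with weights. Finally, can Theorem 3.1 be proved by a direct primal-dual argument, without a fixed point?
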